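\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ran}{rge}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),font=\rm}

\title{Ellipsoids Characterize the Global Convergence\\ of the Anisotropic Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The anisotropic \emph{Proximal Point Algorithm} (PPA) composes a maximal monotone operator with the gradient of a Legendre function $\phi^*$ before taking the resolvent. It converges if $\phi$ is isotropic, and its residuals vanish if the iterates have a limit point. We determine the prox-functions for which no hypothesis on the iterates is needed. Let the dimension be at least four, and let $\phi$ be even and smooth in a blockwise sense that admits the usual separable examples. Then the residuals vanish on every solvable monotone inclusion if and only if all sublevel sets of $\phi^*$ are ellipsoids. Otherwise the iterates escape at linear speed for a firmly nonexpansive operator that equals the identity near its only zero. Within this class, isotropy is therefore necessary for functions of a norm, and the only globally convergent separable preconditioners are linear. Finally, we show that the anisotropic proximal augmented Lagrangian method solves convex quadratic programs for every prox-function, whereas every nonquadratic scalar kernel in our class fails on a convex problem in eight variables.
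\end{abstract}

\section{Introduction}
\subsection{Motivation and prior work}
The classical PPA finds a zero of any maximal monotone operator $T$ that has one \cite{Roc76}. Luque \cite{Luq87} showed that this guarantee survives a nonlinear preconditioner that preserves directions. His assumption excludes separable nonlinear preconditioners, which are the ones that augmented Lagrangian methods call for.

Laude and Patrinos \cite{LP} therefore studied preconditioning by an arbitrary Legendre gradient $\nabla\phi^*$. They proved that $\phi^*(v^k)$ decreases along the residuals $v^k$, and deduced that $v^k\to0$ \emph{provided the primal iterates have a limit point}. They verified this proviso for coercive and for uniformly monotone operators, and their higher-order local rates also depend on it. For minimization problems the objective supplies a Lyapunov function \cite{OBLP}. For general inclusions the basic question is which preconditioners are safe, meaning that they drive the residual to zero on every solvable problem. We are not aware of an earlier necessary and sufficient condition.

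It is known that the Euclidean proofs break down in other geometries. Gradient flows in non-Euclidean normed spaces need not be contractive \cite{OS}, and Fej\'er monotonicity in the given norm can fail for non-Euclidean descent steps \cite{RQ}. A characterization of Hilbertian norms also appears in the stability analysis of non-Euclidean gradient descent \cite{ZS}. Such results do not decide the question. In the plane, as we show, every even prox-function is safe.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, answers the question in dimension $n\ge4$ for the class of \emph{regular} prox-functions defined below: $\phi$ is safe exactly when all sublevel sets of $\phi^*$ are ellipsoids. The residuals can stall at every level that is not an ellipsoid. This gives a converse to Luque's theorem and rules out every nonquadratic regular prox-function that separates into two or more blocks (Corollary~\ref{cor:families}).

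The main work is the necessity of the condition. Along the flow $\dot x=-\nabla\phi^*(v)$, the value $\phi^*(v)$ is constant exactly when $\ip{\dot v}{\dot x}=0$. Think of the curve $x$ as a wire and of $v$ as a velocity field on it. Then this identity says that the wire is not stretched, and monotonicity says that no two of its points approach each other. A stalled trajectory is thus an \emph{expansive motion} in the sense of Connelly, Demaine and Rote \cite{CDR}. The Blaschke--Kakutani theorem provides a nonplanar closed wire as soon as a level set is not an ellipsoid. We open this wire about a chord, in the spirit of Sallee \cite{Sal} and of Cauchy's arm lemma. The resulting strict monotonicity lets the trajectory drift away from the solution while its loops grow, and this growth makes the dissipation caused by discrete steps summable.

For the anisotropic proximal augmented Lagrangian method we prove that the residuals and the distance to the solution set vanish on piecewise linear-quadratic problems, with no coercivity and for every prox-function. We also prove that the method can diverge on general convex problems.

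\subsection{Standing assumptions and notation}
Let $X=X^*=\bR^n$, with Euclidean norm $\|\cdot\|$. A \emph{prox-function} is a strictly convex, differentiable and super-coercive $\phi:X\to\bR$ with $\phi(0)=0$ and $\nabla\phi(0)=0$. Its conjugate $\psi:=\phi^*$ has the same properties. We write
\[
K_c=\{v:\psi(v)\le c\},\qquad D_\psi(v',v)=\psi(v')-\psi(v)-\ip{\nabla\psi(v)}{v'-v}.
\]
Ellipsoids are centered at the origin. The counterclockwise quarter turn of $\bR^2$ is $J$, so that $\ip{Jp}{q}=\det(p,q)$. In estimates, $c$ and $C$ denote positive constants that may change from line to line.

\begin{definition}[regular prox-function]\label{def:regular}
A prox-function is \emph{regular} if it is even and $\phi(x)=\sum_{j=1}^m\phi_j(x_j)$ on $X=X_1\times\dots\times X_m$ for some $m\ge1$, where
\begin{enumerate}
\item each $\phi_j$ is $C^3$ with positive definite Hessian on $X_j\setminus\{0\}$;
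\item if $\dim X_j=1$, then $\phi_j'$ and its inverse are H\"older continuous near $0$.
\end{enumerate}
\end{definition}
These properties pass to $\psi$. The class contains the examples considered in \cite{LP}, namely $\frac1p\|x\|_p^p$, $\sum_i(\cosh x_i-1)$, $\sum_i(e^{|x_i|}-|x_i|-1)$ and $\frac1p\|x_1\|^p+\frac1p\|x_2\|^p$, where $p>1$. The case $m=1$ imposes no separability.

\subsection{Paper organization}
Section~\ref{sec:ppa} recalls the algorithm. Section~\ref{sec:helix} contains the geometric construction, and Section~\ref{sec:conv} proves the characterization. Section~\ref{sec:alm} treats the augmented Lagrangian method, and Section~\ref{sec:concl} lists the cases that remain open.

\section{The relaxed algorithm and its dual iterates}\label{sec:ppa}
Let $T:X\rightrightarrows X^*$ be maximal monotone and fix $\lambda\in(0,1]$. The anisotropic PPA reads
\begin{subequations}\label{eq:ppa}
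\begin{gather}
v^k\in T(z^k),\\
z^k=x^k-d^k,\qquad x^{k+1}=x^k-\lambda d^k,\qquad d^k:=\nabla\psi(v^k).\label{eq:update}
\end{gather}
\end{subequations}
Each $x^k$ determines a unique pair $(z^k,v^k)$; see \cite[Section 3]{LP}. A constant step-size amounts to multiplying $\psi$ by a constant, which does not change its family of sublevel sets. The following facts are from \cite{LP}.

\begin{lemma}\label{lem:dual}
The iterates of \eqref{eq:ppa} have the following properties.
\begin{enumerate}
\item $\psi(v^{k+1})+D_\psi(v^k,v^{k+1})\le\psi(v^k)$. In particular, $\{v^k\}$ is bounded and $v^{k+1}-v^k\to0$.
\item If $v^{k_j}\to\bar v$, then $v^{k_j+i}\to\bar v$ and $z^{k_j+i}-z^{k_j}\to-i\lambda\nabla\psi(\bar v)$ for every fixed $i\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $z^{k+1}-z^k=-\lambda d^{k+1}-(1-\lambda)(d^{k+1}-d^k)$. Monotonicity of $T$ and of $\nabla\psi$ gives $\ip{v^{k+1}-v^k}{d^{k+1}}\le0$, which is the inequality in (i). Hence $\{v^k\}$ is bounded and $D_\psi(v^k,v^{k+1})\to0$. Strict convexity yields $v^{k+1}-v^k\to0$. Item (ii) follows from this and the first identity.
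\end{proof}

\section{Expansive helices}\label{sec:helix}
This section constructs a family of continuous trajectories. Each stays on one level set of $\psi$, is strictly monotone within a period, and advances in a direction in which its residual has a positive component.

\begin{definition}[expansive helix]\label{def:helix}
Let $\psi$ be a prox-function on $\bR^4$ and $\bar c>0$. An \emph{expansive helix at level $\bar c$} consists of numbers $\mu,w>0$ and $\beta\ge4$, and of maps $V(\theta,\eta)\in\bR^4$ and $\rho(\theta,\eta)>0$ on $\bR\times[0,w/2]$ that are $1$-periodic in $\theta$. With
\[
Y(\theta,\eta):=-\int_0^\theta\rho(r,\eta)\nabla\psi(V(r,\eta))\,dr,
\]
they are required to satisfy:
\begin{enumerate}[label=(H\arabic*)]
\item $V$ is Lipschitz, $\nabla\psi$ is H\"older on the range of $V$, $\rho$ is Borel with $c\le\rho\le C$, and $\rho\nabla\psi(V)$ is Lipschitz in $\eta$ uniformly in $\theta$;
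\item $\psi(V)=\bar c+\eta$, \ $V_4=w-\eta$, \ and $Y(\theta+1,\eta)=Y(\theta,\eta)+\mu e_4$;
\item $\ip{V(t,\eta)-V(s,\eta)}{Y(t,\eta)-Y(s,\eta)}\ge c\,\dist(t-s,\bZ)^\beta$ for all $s,t,\eta$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:helix}
Let $n\ge4$, let $\phi$ be regular, and let $\bar c>0$ be such that $K_{\bar c}$ is not an ellipsoid. Then $\psi\circ G$ has an expansive helix at level $\bar c$ for some injective linear map $G:\bR^4\to X^*$.
\end{proposition}
The proof occupies the next three subsections.

\subsection{A nonplanar closed trajectory}\label{sec:base}
The Blaschke--Kakutani theorem \cite{Kak,IMN} states that a normed space of dimension at least three is Euclidean if each of its two-dimensional subspaces is the range of a projection of norm one. We apply it to the norm with unit ball $K_{\bar c}$.

Let $P$ be a two-dimensional subspace and $\gamma=P\cap\partial K_{\bar c}$. Suppose that $\nabla\psi(\gamma)$ spans a space $Z$ of dimension two. For each $v\in\gamma$, the set $v+Z^\perp$ lies in the tangent hyperplane at $v$. Hence the projection onto $P$ along $Z^\perp$ has norm one. It follows that for some $P$ the set $\nabla\psi(\gamma)$ spans at least three dimensions.

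This property is open, so we may take $P$ in general position. Then no block of dimension at least two vanishes on $\gamma$. Scalar blocks vanish at finitely many \emph{singular points} of $\gamma$, one block at a time and with nonzero derivative along $\gamma$. By regularity, $\nabla\psi$ is H\"older near $\gamma$, and there is $\beta\ge4$ such that
\begin{equation}\label{eq:uc}
D_\psi(v',v)\ge c\|v'-v\|^{\beta-2}
\end{equation}
whenever $v$ and $v'$ are close to $\gamma$ and to each other.

Fix a basis $g_1,g_2$ of $P$. We choose a smooth map $\Theta$ from a neighborhood of $\gamma$ to $\bR/\bZ$ with two properties. It has degree one and positive derivative along the counterclockwise curve $\gamma$. Near each singular point it is an affine function of the scalar block that vanishes there. To obtain $\Theta$, start from the normalized polar angle of a projection onto $P$. Near a singular point, use a cutoff on a ball of radius $\delta$ to replace it by the affine function of that block which agrees with it to first order along $\gamma$. This changes the derivative along $\gamma$ by $o(1)$ as $\delta\to0$.

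Choose $g_3$ such that the functions $\ip{\nabla\psi}{g_i}$, $i=1,2,3$, are linearly independent on $\gamma$. Let $g_4$ be independent of $g_1,g_2,g_3$, and let $G$ have columns $g_1,\dots,g_4$. \emph{For the rest of this section, $\psi$ and $\Theta$ stand for $\psi\circ G$ and $\Theta\circ G$.}

Parametrize $\gamma$ as $V(\theta)=(u(\theta),0,0)$ with $\Theta(V(\theta))=\theta$. Write $N=\nabla\psi(V)=(N_u,N_3,N_4)$, where $N_u\in\bR^2$. Then $u'=\omega JN_u$ with $\omega>0$. Define $Y=(y,h,Y_4)$ by $Y'=-\omega N$. Since $y'=Ju'$, we may take $y=Ju$. The measure $\omega\,d\theta=\|du\|/\|N_u\|$ is invariant under $u\mapsto-u$, and $N$ is odd, so $Y$ is periodic. By the choice of $g_3$, the height $h$ is not an affine function of $y$. The curve $Y$ is $C^1$. Away from singular points it is $C^3$ and $\det(y',y'')>0$.

\begin{lemma}[bitangent plane]\label{lem:bitangent}
There is a function $\zeta=\zeta_0-\ip{p}{y}-h\ge0$, with $\zeta_0\in\bR$ and $p\in\bR^2$, that has exactly two zeros $a,b\in\bR/\bZ$. These are nonsingular, and $\zeta''(a),\zeta''(b)>0$.
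\end{lemma}
\begin{proof}
Let $F(p)=\max_\theta\,(h+\ip py)$, let $I(p)$ be the set of maximizers, and let $\mathcal B$ be the set of $p$ with at least two maximizers. The function $F$ is convex and coercive, and $\partial F(p)$ is the convex hull of $y(I(p))$. Since the curve $y$ encloses the origin, a minimizer $p_0$ of $F$ belongs to $\mathcal B$. As $h$ is not affine in $y$, the complement of $I(p_0)$ has a component $(a_0,b_0)$, whose endpoints are distinct. Fix $\theta_0\in(a_0,b_0)$.

Let $\mathsf n(\theta)$ be the outer unit normal of the strictly convex curve $y$. For $\theta\in[a_0,b_0]$, the only local maximum of $\ip{\mathsf n(\theta)}{y(\cdot)}$ is at $\theta$. Hence, for all small $\delta>0$,
\[
I(p_0+\delta\mathsf n(\theta))\subseteq[a_0,b_0]\setminus\{\theta_0\}.
\]
This set is $\{a_0\}$ for $\theta=a_0$ and $\{b_0\}$ for $\theta=b_0$. Since $I$ has closed graph, connectedness gives a value of $\theta$ with maximizers on both sides of $\theta_0$. Thus $\mathcal B$ meets every small circle around $p_0$ and has positive one-dimensional Hausdorff outer measure. It remains to discard three null sets.

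If $I(p)$ has at least three points, then $\partial F(p)$ has nonempty interior. These interiors are disjoint for distinct $p$, so such $p$ form a countable set.

Next fix a singular $\theta$. All $p$ with $\theta\in I(p)$ lie on a line with direction $\mathsf n(\theta)$, and moving such a $p$ in that direction makes $\theta$ the only maximizer. So at most one of them belongs to $\mathcal B$.

Finally, for nonsingular $\theta$ the equations $h'+\ip p{y'}=h''+\ip p{y''}=0$ define a $C^1$ curve $p(\theta)$. If $\theta$ is a maximizer for $p(\theta)$, then also $h'''+\ip p{y'''}=0$. Differentiating the two equations then gives $p'(\theta)=0$. The image of $\{p'=0\}$ has length zero.

Any remaining $p\in\mathcal B$, with $\zeta_0=F(p)$, proves the claim.
\end{proof}

Take representatives $a<b<a+1$ and let $\mathcal T=\{t\in\bR^4:\ t_4=0,\ \ip{t}{N(a)}=0\}$. We may assume that
\begin{equation}\label{eq:span}
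\text{the vectors $N(\theta)$ and the space $\nabla^2\psi(V(a))\,\mathcal T$ together span $\bR^4$.}
\end{equation}
Indeed, suppose that the vectors $N(\theta)$ alone do not span $\bR^4$. After subtracting a combination of $g_1,g_2,g_3$ from $g_4$, we have $N_4\equiv0$, and the $N(\theta)$ span $e_4^\perp$. Choose $t\in\mathcal T$ with $t_3=1$ and put $H=\nabla^2\psi(V(a))$. Replacing $g_3$ by $g_3+\kappa g_4$ changes none of $N$, $Y$, $a$ and $\mathcal T$. It changes $\ip{Ht}{e_4}$ by $\kappa\ip{He_4}{e_4}$. A suitable $\kappa$ makes $\ip{Ht}{e_4}$ nonzero, which gives \eqref{eq:span}.

\subsection{Opening the trajectory about a chord}\label{sec:fold}
We now fold the plane of $\gamma$ along the chord from $V(a)$ to $V(b)$. Let $\pi=(\varepsilon,w_3,w_4,\eta)$ be a small parameter. Let $u_a$ and $u_b$ be the points near $u(a)$ and $u(b)$ at which $\psi(\cdot,w_3,w_4)=\bar c+\eta$ and $\Theta(\cdot,w_3,w_4)$ equals $a$ and $b$, respectively. Let $l$ be a unit normal to $u_b-u_a$, continuous in $\pi$. We fix its sign so that, for $\pi=0$,
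\[
\xi(\theta):=\ip{l}{u(\theta)-u(a)}
\]
is positive on $(a,b)$. By strict convexity, $\xi<0$ on $(b,a+1)$ and $\xi'(a)>0>\xi'(b)$.

We call $[a,b]$ and $[b,a+1]$ the two \emph{arcs}, and let $\chi$ be the periodic indicator function of $[a,b)$. Extend the definition of $V(\theta)$ to $\pi\ne0$ by
\begin{equation}\label{eq:fold}
V=\big(u,\ w_3+\varepsilon\chi(\theta)\ip l{u-u_a},\ w_4\big),\qquad \Theta(V)=\theta,\qquad\psi(V)=\bar c+\eta .
\end{equation}
By the implicit function theorem, $V$ is a closed curve that is $C^1$ in $(\theta,\pi)$ on each arc. The vector $N=\nabla\psi(V)$ is Lipschitz in $\pi$ uniformly in $\theta$. This also holds near a singular point, because there the equation $\Theta(V)=\theta$ fixes the value of the only nonsmooth block.

For $p=(p_y,p_3,p_4)\in\bR^2\times\bR\times\bR$, define the skew-symmetric maps
\[
S_0p=(-Jp_y,\,0,\,0),\qquad S_1p=(-p_3Jl,\ \ip{Jl}{p_y},\ 0).
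\]
The vector $(S_0+\varepsilon\chi S_1)N$ is nonzero, orthogonal to $N$, and parallel to the plane in \eqref{eq:fold}. Therefore
\[
V'=-\omega(S_0+\varepsilon\chi S_1)N,\qquad \omega=-\ip{\nabla\Theta(V)}{(S_0+\varepsilon\chi S_1)N}^{-1}>0,
\]
and $\omega$ is also Lipschitz in $\pi$ uniformly in $\theta$.

Let $\mathcal S$ be the space of $1$-periodic functions that are $C^1$ on each arc, with jumps allowed at $a$ and $b$, equipped with the $C^1$ norm on the two arcs. For $\sigma\in\mathcal S$ define $Y=(y,h,Y_4)$, up to a constant, by
\[
Y'=-\rho N,\qquad \rho=(1+\varepsilon\sigma)\omega .
\]
For $\pi=0$ these are the objects of Section~\ref{sec:base}. In general,
\begin{equation}\label{eq:relations}
y'+\varepsilon\chi h'l=(1+\varepsilon\sigma)Ju',\qquad V'=(S_0+\varepsilon M)Y',\qquad M:=\frac{\chi S_1-\sigma S_0}{1+\varepsilon\sigma}.
\end{equation}
Abbreviate $Y(t)$ by $Y_t$, and likewise for other functions. Since $S_0$ is skew,
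\begin{equation}\label{eq:gamma}
\ip{V_t-V_s}{Y_t-Y_s}=\varepsilon\,\Gamma(s,t),\qquad\Gamma(s,t):=\Big\langle\int_s^tMY'\,dr,\ Y_t-Y_s\Big\rangle .
\end{equation}
The function $\Gamma$ depends continuously on $(\pi,\sigma)$, including at $\varepsilon=0$. We need two formulas for it. Integration by parts and the skew-symmetry of $M$ give
\begin{equation}\label{eq:stieltjes}
\Gamma(s,t)=\int_{(s,t)}\ip{dM(r)(Y_t-Y_r)}{Y_r-Y_s}.
\end{equation}
If $s<t$ lie in one arc, then \eqref{eq:fold} and \eqref{eq:relations} give $\varepsilon\Gamma(s,t)=\int_s^t(1+\varepsilon\sigma)\det(u',u_t-u_s)\,dr$. Hence
\begin{equation}\label{eq:arm}
\Gamma(s,t)=\int_s^t\sigma\det(u',u_t-u_s)\,dr=-\int_s^t\sigma'(r)\det(u_r-u_s,u_t-u_s)\,dr,
\end{equation}
which extends to $\varepsilon=0$ by continuity.

\begin{lemma}[strict expansion]\label{lem:expand}
There is $\sigma_*\in\mathcal S$ with the following properties.
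\begin{enumerate}
\item For all $(\pi,\sigma)$ in a neighborhood $\mathcal U$ of $(0,\sigma_*)$ and all $0<t-s\le\frac12$, we have $\Gamma(s,t)\ge c(t-s)^\beta$.
\item The pair $(\pi,\sigma)=(0,\sigma_*)$ satisfies
\begin{equation}\label{eq:closing}
J\int_0^1\sigma u'\,d\theta=l\int_a^bh'\,d\theta .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Rotation about the chord.} Let $\pi=0$. There are linear forms $\hat\xi,\hat\zeta$ with $\xi_t=\hat\xi(Y_t-Y_a)$ and $\zeta_t=\hat\zeta(Y_t-Y_a)$. Here $\hat\xi(p)=\ip{Jl}{p_y}$, and $\hat\zeta(p)+p_3$ depends only on $p_y$. Since $\ip{S_1p}q=\hat\xi(p)q_3-p_3\hat\xi(q)$ and all skew forms on $\bR^2$ are proportional, there is $\sigma_0\in\bR$ such that $B:=S_1-\sigma_0S_0$ satisfies
\[
\ip{Bp}{q}=\hat\zeta(p)\hat\xi(q)-\hat\xi(p)\hat\zeta(q).
\]
In particular $B(Y_b-Y_a)=0$. The first two components of this identity say that $\sigma=\sigma_0\chi$ solves \eqref{eq:closing}.

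For this $\sigma$ we have $M=\chi B$, and $MY'$ has the periodic primitive $\chi B(Y-Y_a)$. The corresponding function $\Gamma^0$ is therefore periodic in both variables. It vanishes when $s$ and $t$ lie in the same arc. For $t\in(a,b)$ and $s\in(b-1,a)$,
\[
\Gamma^0(s,t)=\xi_t\zeta_s-\xi_s\zeta_t>0 .
\]

\emph{Straightening the arcs.} Still with $\pi=0$, let $\sigma_1$ be affine and strictly decreasing on each arc. For $\sigma=\sigma_1$, the integrals in \eqref{eq:arm} over the two full arcs are positive, and we choose the two slopes to make them equal. Then $\int_0^1\sigma_1u'\,d\theta$ is parallel to $u_b-u_a$. By adding a multiple of $\chi$ to $\sigma_1$ we achieve $\int_0^1\sigma_1u'\,d\theta=0$.

For $\tau>0$, the function $\sigma^\tau=\sigma_0\chi+\tau\sigma_1$ thus satisfies (ii). It yields $\Gamma=\Gamma^0+\tau\Gamma^1$, where $\Gamma^1$ is periodic in both variables. By \eqref{eq:arm}, $\Gamma^1(s,t)>0$ for distinct $s,t$ in the same arc.

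\emph{Pairs near $a$ or $b$.} For a skew matrix $S$ and any $(\pi,\sigma)$,
\begin{equation}\label{eq:double}
\ip{S(Y_t-Y_r)}{Y_r-Y_s}=\int_s^r\!\!\int_r^t\rho_{s'}\rho_{t'}\ip{S(N_{t'}-N_{s'})}{N_{s'}}\,dt'\,ds'.
\end{equation}
Near $a$ the function $N$ is Lipschitz, and as $(\theta,\pi)\to(a,0)$ its derivative tends to the value $N'(a)$ of the unperturbed curve. Suppose that $\ip{SY''(a)}{Y'(a)}>0$ on the unperturbed curve, or equivalently $\ip{SN'(a)}{N(a)}>0$. Then \eqref{eq:double} is at least $c(t-r)(r-s)(t-s)$ for $s<r<t$ near $a$ and small $\pi$, uniformly over skew matrices near $S$. The same holds at $b$.

On the unperturbed curve, at both $a$ and $b$,
\[
\ip{S_0Y''}{Y'}=\det(y',y'')>0,\qquad \ip{BY''}{Y'}=\zeta''\xi' .
\]
So the estimate applies to $S_0$ at both points, to $B$ at $a$, and to $-B$ at $b$. For small $\tau$ and $(\pi,\sigma)$ near $(0,\sigma^\tau)$, the jumps of $M$ at $a$ and $b$ are close to $B$ and $-B$. On the arcs,
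\[
M'=-\sigma'(1+\varepsilon\sigma)^{-2}(S_0+\varepsilon\chi S_1),\qquad-\sigma'\ge c\tau .
\]
Formula \eqref{eq:stieltjes} therefore gives $\delta>0$, independent of small $\tau$, such that
\begin{equation}\label{eq:hinge}
\Gamma(s,t)\ge c\tau(t-s)^4\quad\text{if $s$ and $t$ are both within $\delta$ of $a$, or both within $\delta$ of $b$.}
\end{equation}

\emph{Choice of $\tau$.} Consider the pairs with one point in each arc, and remove the open neighborhoods covered by \eqref{eq:hinge}. The remaining set is compact and $\Gamma^0\ge0$ on it. If $\Gamma^0$ vanishes at such a pair, one of its points is $a$ or $b$. The pair then consists of distinct points of a common arc, so $\Gamma^1>0$ there. Hence, for small $\tau$, we have $\Gamma^0+\tau\Gamma^1>0$ at all pairs of distinct points of $\bR/\bZ$. Fix such a $\tau$ and put $\sigma_*=\sigma^\tau$.

\emph{Proof of (i).} Let $s<t$ be close to each other and in one arc. The curve $u$ runs counterclockwise along a level curve of a strictly convex function, so the last determinant in \eqref{eq:arm} is nonnegative. Let $r$ be in the middle third of $[s,t]$. Since $\ip{N_r}{V_s-V_r}=-D_\psi(V_s,V_r)$, and likewise for $t$, inequality \eqref{eq:uc} places $u_s$ and $u_t$ at depth at least $c(t-s)^{\beta-2}$ below the tangent at $u_r$. Their tangential displacements from $u_r$ have opposite signs and size at least $c(t-s)$. The determinant is thus at least $c(t-s)^{\beta-1}$, and $\Gamma(s,t)\ge c(t-s)^\beta$.

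Together with \eqref{eq:hinge}, this proves (i) for $t-s$ below some $\delta'>0$, uniformly near $(0,\sigma_*)$. For $\delta'\le t-s\le\frac12$, it follows from positivity at $(0,\sigma_*)$ and continuity, after shrinking $\mathcal U$.
\end{proof}

\subsection{Adjusting the period}
\begin{proof}[Proof of Proposition~\ref{prop:helix}]
We first make $y$ and $h$ periodic, keeping $w_4=\eta=0$. By \eqref{eq:relations}, equation \eqref{eq:closing} implies $\int_0^1y'\,d\theta=0$. This equation is affine in $\sigma$ and continuous in $\pi$. At $\pi=0$ its linear part is bijective on some two-dimensional space of smooth functions. By Lemma~\ref{lem:expand}(ii), it therefore has a continuous solution $\sigma(\varepsilon,w_3)$ with $\sigma(0,0)=\sigma_*$. With this choice put $\Phi(\varepsilon,w_3)=\int_0^1h'\,d\theta$.

Let $\mathcal A(w_3)$ be the area of the section $\{u:\psi(u,w_3,0)\le\bar c\}$. Its boundary moves with normal velocity $-N_3/\|N_u\|$, so $\Phi(0,w_3)=\mathcal A'(w_3)$. The function $\sqrt{\mathcal A}$ is even, and it is concave by the Brunn--Minkowski inequality. For $w_3\ne0$, strict convexity places the Minkowski average of the sections at $\pm w_3$ in the interior of the central section. Thus $\mathcal A(w_3)<\mathcal A(0)$, and hence $w_3\Phi(0,w_3)<0$. By the intermediate value theorem, $\Phi$ has zeros $(\varepsilon,w_3)$ with $\varepsilon>0$ arbitrarily close to the origin.

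At such a zero, the two one-sided tangents $V'(a\pm)$ are linearly independent, since exactly one has a nonzero third component. They span $\{t:t_4=0,\ \ip t{N(a)}=0\}$. The linear span of the vectors $N(\theta)$ contains the one-sided derivatives $\nabla^2\psi(V(a))V'(a\pm)$. By \eqref{eq:span} and continuity, this span is $\bR^4$ if the zero is close enough to the origin. Fix such a zero with $(\pi,\sigma)$ in the interior of $\mathcal U$. Then $Y(1)-Y(0)=\mu_0e_4$. Replacing $g_4$ by $-g_4$ if necessary, we have $\mu_0\ge0$.

Because the $N(\theta)$ span $\bR^4$, the map $\tilde\sigma\mapsto\varepsilon\int_0^1\tilde\sigma\omega N\,d\theta$ is a bijection onto $\bR^4$ from some four-dimensional space $\mathcal E$ of smooth periodic functions. Choose $\mu>0$ close to $\mu_0$ and $w>0$ small. For $\eta\in[0,w/2]$, take the parameter $(\varepsilon,w_3,w-\eta,\eta)$ and correct $\sigma$ by the unique element of $\mathcal E$ for which $Y(1)-Y(0)=\mu e_4$.

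The correction is small, so we remain in $\mathcal U$. It solves a linear system whose coefficients are Lipschitz in $\eta$, so it is Lipschitz in $\eta$. This gives (H1) and (H2). Since $V_4$ does not depend on $\theta$, the left side of (H3) is periodic in $s$ and $t$. Hence (H3) follows from \eqref{eq:gamma} and Lemma~\ref{lem:expand}(i).
\end{proof}

\section{Convergence analysis}\label{sec:conv}
\subsection{Ellipsoidal and planar cases}
Ellipsoidal sublevel sets need not be homothetic. They are nested, however, and this suffices for a variable metric Fej\'er argument of the kind studied in \cite{CV}. Regularity is not needed in this subsection. We write $c_k=\psi(v^k)$.

\begin{proposition}\label{prop:ellipsoid}
Suppose that $K_c$ is an ellipsoid for every $c>0$, and let $x^\star\in\zer T$. Then
\[
\psi(v^k)\le\frac{\max_{v\in K_{c_0}}\ip v{x^0-x^\star}}{\sqrt{\lambda(2-\lambda)(k+1)}}.
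\]
\end{proposition}
\begin{proof}
It suffices to consider indices with $c_k>0$. The support function $|\cdot|_k$ of $K_{c_k}$ is the norm of an inner product $(\cdot,\cdot)_k$. Since $d^k$ is an outer normal of $K_{c_k}$ at $v^k$, the gradient of $|\cdot|_k$ at $d^k$ is $v^k$. Hence
\[
(d^k,x)_k=|d^k|_k\ip{v^k}x,\qquad|d^k|_k=\ip{v^k}{d^k}\ge c_k .
\]
Monotonicity gives $(d^k,z^k-x^\star)_k\ge0$, and therefore
\begin{equation}\label{eq:fejer}
|x^{k+1}-x^\star|_k^2\le|x^k-x^\star|_k^2-\lambda(2-\lambda)c_k^2 .
\end{equation}
By Lemma~\ref{lem:dual}, $c_{k+1}\le c_k$, so $|\cdot|_{k+1}\le|\cdot|_k$. Summing \eqref{eq:fejer} proves the claim.
\end{proof}

In the plane, the Euclidean norm can be replaced by an antinorm \cite{MS}.

\begin{proposition}\label{prop:plane}
If $n=2$, $\phi$ is even and $\zer T\ne\emptyset$, then $v^k\to0$.
\end{proposition}
\begin{proof}
Assume $0\in\zer T$ and suppose that $\inf_kc_k>0$. Let $\Lambda_k(x)$ be $c_k$ times the gauge of $K_{c_k}$ at $Jx$. These norms are uniformly equivalent to $\|\cdot\|$. Convexity of $\psi$ gives $(c_{k+1}/c_k)K_{c_k}\subseteq K_{c_{k+1}}$, so $\Lambda_{k+1}\le\Lambda_k$.

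The Gauss map of $\partial K_{c_k}$ is an odd, orientation preserving homeomorphism onto the circle. It therefore preserves the sign of the determinant of two vectors. For $z^k\ne0$, it follows that $\ip{\nabla\Lambda_k(z^k)}{d^k}$ has the sign of $\det(v^k,Jz^k)=\ip{v^k}{z^k}\ge0$. By convexity, $\Lambda_k(z^k)\le\Lambda_k(x^k)$, and hence $\Lambda_{k+1}(x^{k+1})\le\Lambda_k(x^k)$. So the iterates are bounded. By Lemma~\ref{lem:dual}(ii), every limit point $\bar v$ of $\{v^k\}$ then has $\nabla\psi(\bar v)=0$, a contradiction.
\end{proof}

\subsection{Nonellipsoidal case}
We traverse the helices while slowly enlarging their loops and decreasing $\eta$, and then sample the resulting curve.

\begin{proposition}\label{prop:sequence}
Assume the hypotheses of Proposition~\ref{prop:helix} and let $\lambda,\alpha\in(0,1]$. There is $c_*>0$ such that for every $R\ge1$ there are sequences satisfying \eqref{eq:update}, with $\bar c+1\ge\psi(v^k)\downarrow\bar c$, for which
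\begin{gather}
\ip{v^k}{z^k}\ge\max\{R,\ c_*k,\ c_*\|z^k\|\},\label{eq:star}\\
\ip{v^j-v^i}{z^j-z^i}\ge R\,\|v^j-v^i\|\max\big\{\|v^j-v^i\|,\ \|v^i-v^{i-1}\|^\alpha\big\}\label{eq:pairs}
\end{gather}
for all $i,j,k\ge0$, where $v^{-1}:=v^0$.
\end{proposition}
\begin{proof}
We first work in $\bR^4$ and write $\psi$ for $\psi\circ G$. The increments $\|v^i-v^{i-1}\|$ will be at most one, so we may decrease $\alpha$ until it is a H\"older exponent in (H1). Put $\nu=3/\alpha$ and $\eta_t=t^{-1/\beta}$. Let $t_0$ be large; no constant below depends on $t_0$ or $R$. For $t\ge t_0$ define
\[
v(t)=V(t,\eta_t),\qquad x(t)=\frac{\mu t_0^{\nu+1}}{\nu+1}e_4-\int_{t_0}^tr^\nu\rho(r,\eta_r)\nabla\psi(v(r))\,dr .
\]
For $t_0\le s<t$ let $\Delta=t-s$ and $E=\eta_s-\eta_t$. Then
\begin{equation}\label{eq:E}
\beta^{-1}\Delta\,t^{-1-1/\beta}\le E\le\Delta/s,\qquad\|v(t)-v(s)\|\le C\Delta .
\end{equation}
We claim that
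\begin{equation}\label{eq:claim}
Q:=t^{-\nu}\ip{v(t)-v(s)}{x(t)-x(s)}\ge c\,\Delta E .
\end{equation}
Write $v(t)-v(s)=p+q$, where $p=V(t,\eta_t)-V(s,\eta_t)$ and $q=V(s,\eta_t)-V(s,\eta_s)$. With $\delta=\dist(\Delta,\bZ)$, we have
\[
\|p\|\le C\delta,\qquad p_4=0,\qquad\|q\|\le CE,\qquad q_4=E .
\]

\emph{Nearby times.} Let $\Delta\le\Delta_0\le\frac12$. By (H1),
\[
t^{-\nu}(x(t)-x(s))=Y(t,\eta_t)-Y(s,\eta_t)+O(\Delta^2/t).
\]
By (H2) and the mean value theorem, $\ip q{\nabla\psi(\tilde v)}=-E$ at a point $\tilde v$ within $C\Delta$ of $v(s)$. Fix $\Delta_0$ so small that, by uniform continuity, $\ip q{\nabla\psi(V(r,\eta_t))}\le-E/2$ for all $r\in[s,t]$. Together with (H3) this gives
\[
Q\ge c\Delta^\beta+c\Delta E-C\Delta^3/t .
\]
If $\Delta\le c't^{-1/\beta}$ with $c'$ small enough, \eqref{eq:E} shows that half of the second term absorbs the third. Otherwise $t\Delta^{\beta-3}\ge ct^{3/\beta}$, and the first term absorbs it for large $t_0$. This proves \eqref{eq:claim} for $\Delta\le\Delta_0$.

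\emph{Distant times.} The function $\tilde Y(\theta,\eta)=Y(\theta,\eta)-\mu\theta e_4$ is periodic in $\theta$, bounded and Lipschitz. By (H1), the derivative of $r\mapsto\tilde Y(r,\eta_r)$ equals
\[
-\rho(r,\eta_r)\nabla\psi(v(r))-\mu e_4+O(1/r)
\]
almost everywhere. We integrate by parts and use that $t^\nu-s^\nu$ and $s^\nu E$ are both $O(t^{\nu-1}\Delta)$. For all $s<t$ this gives
\begin{equation}\label{eq:expansion}
x(t)-x(s)=\mu e_4\int_s^tr^\nu dr+t^\nu\big(\tilde Y(t,\eta_t)-\tilde Y(s,\eta_t)\big)+O(t^{\nu-1}\Delta).
\end{equation}
The integral is at least $t^\nu\Delta/(\nu+1)$. Pairing with $p+q$ and using (H3), we obtain
\[
Q\ge c\Delta E+c\delta^\beta-C\delta(E+\Delta/t)-C\Delta E/t .
\]
Let $\beta'=\beta/(\beta-1)$, so that $1+1/\beta<\beta'<2$. By Young's inequality, the two middle terms sum to at least $-C\big(E^{\beta'}+(\Delta/t)^{\beta'}\big)$. For $\Delta\ge\Delta_0$,
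\[
\frac{E^{\beta'}+(\Delta/t)^{\beta'}}{\Delta E}\le\frac{\eta_{t_0}^{\beta'-1}}{\Delta_0}+\beta\Delta_0^{\beta'-2}\,t_0^{1+1/\beta-\beta'},
\]
which tends to zero as $t_0\to\infty$. This completes the proof of \eqref{eq:claim}.

\emph{Sampling.} Define $t_k$ by $\int_{t_0}^{t_k}r^\nu\rho(r,\eta_r)\,dr=\lambda k$. Then $h_k:=t_{k+1}-t_k$ satisfies $ct_k^{-\nu}\le h_k\le Ct_k^{-\nu}$, and $k\le Ct_k^{\nu+1}$. Put $v^k=v(t_k)$ and $x^0=x(t_0)$, and define $x^k,z^k$ by \eqref{eq:update}. H\"older continuity shows that $x(t_{k+1})-x(t_k)+\lambda d^k$ and $d^{k+1}-d^k$ are $O(h_k^\alpha)$. Hence, for $s=t_i<t=t_j$,
\begin{equation}\label{eq:sample}
\|z^j-z^i-(x(t)-x(s))\|\le C\sum_{k=i}^{j-1}h_k^\alpha\le C\Delta\,t^{\nu(1-\alpha)}=C\Delta\,t^{\nu-3}.
\end{equation}
By \eqref{eq:E}, \eqref{eq:claim} and \eqref{eq:sample}, for large $t_0$,
\[
\ip{v^j-v^i}{z^j-z^i}\ge c\,t^{\nu-2}\Delta^2\ge c\,t^{\nu-2}\Delta\,\|v^j-v^i\| .
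\]
Here $t^{\nu-2}\Delta\ge ct_0\|v^j-v^i\|$. Moreover $t^{\nu-2}\Delta\ge cs^{-2}$, whereas $\|v^k-v^{k-1}\|^\alpha\le Cs^{-3}$ for both $k=i$ and $k=j$. So \eqref{eq:pairs} holds for either order of the indices, with $ct_0$ in place of $R$.

Taking $s=t_0$ in \eqref{eq:expansion} and \eqref{eq:sample} gives $z^k=\frac{\mu}{\nu+1}t_k^{\nu+1}e_4+O(t_k^\nu)$. Since $v^k_4\ge w/2$, we get $\ip{v^k}{z^k}\ge ct_k^{\nu+1}$.

\emph{Return to $X$.} Use the residuals $Gv^k$, take the least-norm solution of $G^\top x=x(t_0)$ as initial point, and apply \eqref{eq:update} in $X$. The map $G^\top$ sends these iterates to those above, so all pairings are unchanged. The steps are bounded, so the new points satisfy $\|z^k\|\le C(t_0^{\nu+1}+k)\le Ct_k^{\nu+1}$. Choosing $t_0$ large in terms of $R$ proves \eqref{eq:star} and \eqref{eq:pairs}.
\end{proof}

\subsection{The characterization}
\begin{theorem}\label{thm:main}
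Let $n\ge4$, let $\phi$ be a regular prox-function and let $\lambda\in(0,1]$. The following are equivalent.
\begin{enumerate}
\item The set $\{\phi^*\le c\}$ is an ellipsoid for every $c>0$.
\item For every maximal monotone $T$ with a zero and every $x^0$, we have $v^k\to0$.
\item For every firmly nonexpansive $T:X\to X^*$ that equals the identity near $0$ and every $x^0$, we have $x^k\to0$.
\end{enumerate}
More precisely, if $\bar c>0$ and $\{\phi^*\le\bar c\}$ is not an ellipsoid, then there are an operator as in {\rm(iii)} and an initial point for which
\[
\phi^*(v^k)\downarrow\bar c\qquad\text{and}\qquad\liminf_{k\to\infty}\|x^k\|/k>0 .
\]
\end{theorem}
\begin{proof}
``(i)$\Rightarrow$(ii)'': This is Proposition~\ref{prop:ellipsoid}.

``(ii)$\Rightarrow$(iii)'': Such an operator is maximal monotone. For small $v$, the set $T^{-1}(v)$ is convex and contains $v$ as an isolated point, so it equals $\{v\}$. Hence $z^k=v^k$ for large $k$, and $x^k\to0$.

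``(iii)$\Rightarrow$(i)'': It suffices to prove the last assertion. Take the sequences of Proposition~\ref{prop:sequence} with $\alpha=1$, and let $\|p\|\le\min\{1,c_*/2\}$. Since $v^k\in K_{\bar c+1}$, inequality \eqref{eq:star} gives, for large $R$,
\[
\ip{v^k-p}{z^k-p}\ge\tfrac12\ip{v^k}{z^k}-\|v^k\|\ge\|v^k-p\|^2 .
\]
By this and \eqref{eq:pairs}, the pairs $(z^k,v^k)$ and $(p,p)$ form the graph of a firmly nonexpansive map $T$ on a subset of $X$. Kirszbraun's theorem extends the nonexpansive map $2T-\mathrm{Id}$ to $X$, which extends $T$ to a firmly nonexpansive map on $X$. The constructed sequences satisfy \eqref{eq:ppa} for this $T$, so by uniqueness they are its iterates. Linear growth follows from \eqref{eq:star}, because $\{v^k\}$ and $\{d^k\}$ are bounded.
\end{proof}

\begin{corollary}\label{cor:families}
Let $n\ge4$ and let $\phi$ be regular. In each of the following cases, the stated condition is necessary and sufficient for $\{x^k\}$ to converge to a zero for every maximal monotone $T$ with a zero and every $x^0$.
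\begin{enumerate}
\item If $\phi$ is a function of a norm: the norm comes from an inner product.
\item If $m\ge2$ in Definition~\ref{def:regular}: $\phi$ is quadratic.
\end{enumerate}
\end{corollary}
\begin{proof}
Under either condition, the sets $K_c$ are multiples of one ellipsoid. Then \eqref{eq:fejer} is Fej\'er monotonicity in a fixed Euclidean norm. Since $v^k\to0$, all limit points are zeros, and $\{x^k\}$ converges. Conversely, convergence implies $v^k\to0$, so by Theorem~\ref{thm:main} all $K_c$ are ellipsoids. In case (i) these sets are balls of the dual norm, which proves the claim.

In case (ii), take nonzero vectors $e,e'$ from two different blocks and put $F(s)=\psi(\sqrt s\,e)$ and $H(t)=\psi(\sqrt t\,e')$. The level curves of $\psi$ in the span of $e$ and $e'$ are ellipses that are symmetric in both axes. So the curves $F(s)+H(t)=c$ are line segments, and $F'(s)/H'(t)$ is constant along each of them. Differentiating along these segments gives
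\[
(1/F')'(s)=-(1/H')'(t)\qquad\text{for all }s,t>0 .
\]
Thus $1/F'$ and $1/H'$ are positive affine functions on $(0,\infty)$ with opposite slopes, and hence are constant. It follows that $\psi$ is homogeneous of degree two on each block, and so on $X^*$. As $K_1$ is an ellipsoid, $\psi$ and $\phi$ are quadratic.
\end{proof}

\begin{remark}[error bounds do not help]
The operators in Theorem~\ref{thm:main}(iii) satisfy $\dist(x,\zer T)=\|v\|$ for all small $v$ and \emph{all} $x\in T^{-1}(v)$. So the limit point hypothesis in the local rate result of \cite{LP} for $\frac1p\|\cdot\|_p^p$ cannot be dropped, even under its growth condition with exponent one.
\end{remark}

\section{Application: Anisotropic proximal augmented Lagrangian}\label{sec:alm}
Consider the problem of minimizing $f(x)+g(Ax)$, where $f$ and $g$ are proper, closed and convex. The anisotropic proximal augmented Lagrangian method of \cite{LP} is \eqref{eq:ppa} with $\lambda=1$, a prox-function $\vartheta(x)+\varphi(y)$, and the operator
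\begin{equation}\label{eq:kkt}
T(x,y)=(\partial f(x)+A^\top y)\times(\partial g^*(y)-Ax).
\end{equation}
By Corollary~\ref{cor:families}(ii), in dimension at least four its convergence for a regular nonquadratic prox-function cannot follow from monotonicity alone. We show that polyhedral structure is enough, and that the form \eqref{eq:kkt} is not.

\subsection{Piecewise linear-quadratic problems}
An operator is \emph{polyhedral} if its graph is a finite union of convex polyhedra. This holds for \eqref{eq:kkt} when $f$ and $g$ are piecewise linear-quadratic \cite[Proposition 12.30]{RW}, and in particular for convex quadratic programs. Item (i) below also covers problems without a solution, in analogy with Pazy's theorem for nonexpansive maps \cite{Paz}.

\begin{theorem}\label{thm:poly}
Let $T$ be maximal monotone and polyhedral, and let $\phi$ be any prox-function.
\begin{enumerate}
\item The sequence $\{v^k\}$ converges to the minimizer of $\phi^*$ over $\ran T$.
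\item If $\zer T\neq\emptyset$, then $\dist(x^k,\zer T)\to0$.
\item If, in addition, $\lambda=1$ and $\phi$ is positively homogeneous of degree $p>2$, then $x^k\to x^\infty\in\zer T$ and $\|x^{k+1}-x^\infty\|\le C\|x^k-x^\infty\|^{p-1}$ for large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
``(i)'': Let $\gph T$ consist of $r$ polyhedra. Let $v^{k_j}\to\bar v$ and put $\bar d=\nabla\psi(\bar v)$. Among the pairs $(z^{k_j+i},v^{k_j+i})$, $0\le i\le r$, two lie in the same polyhedron $\mathcal P$. After passing to a subsequence, $\mathcal P$ and the two values of $i$ do not depend on $j$.

Let $L$ be the subspace parallel to the affine hull of $\mathcal P$. Lemma~\ref{lem:dual}(ii) gives $(\bar d,0)\in L$. Each $(x,v)\in L$ is a multiple of a difference of two points of $\mathcal P$, so $\ip xv\ge0$. Applying this to $(x+t\bar d,v)$ for all $t\in\bR$ shows that $\ip{\bar d}v=0$. Consequently $\bar v$ is the unique minimizer of $\psi$ over the projection onto $X^*$ of the affine hull of $\mathcal P$.

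The bounded sequence $\{v^k\}$ thus has at most $r$ limit points. Since $v^{k+1}-v^k\to0$, it converges to some $\bar v$, which lies in the closed set $\ran T$. Then $z^k/k\to-\lambda\nabla\psi(\bar v)$. For $(x,v)\in\gph T$, dividing $\ip{v^k-v}{z^k-x}\ge0$ by $k$ gives $\ip{v-\bar v}{\nabla\psi(\bar v)}\ge0$. So $\bar v$ minimizes $\psi$ over $\ran T$.

``(ii)'': Now $\bar v=0$. By Robinson's theorem on polyhedral mappings \cite{Rob}, $\dist(z,\zer T)\le C\|v\|$ for all $(z,v)\in\gph T$ with $v$ small enough. Since $x^k-z^k\to0$, the claim follows.

``(iii)'': Put $\delta_k=\dist(x^k,\zer T)$. For $x^\star\in\zer T$, convexity and monotonicity give $\phi(x^k-x^\star)\ge\phi(d^k)+\ip{v^k}{z^k-x^\star}\ge\phi(d^k)$. By homogeneity, $\|d^k\|\le C\delta_k$. For large $k$ we therefore have $\delta_{k+1}\le C\|\nabla\phi(d^k)\|\le C\delta_k^{p-1}$. Hence the steps are summable and $\delta_k\le\|x^k-x^\infty\|\le C\delta_k$, which proves the claim.
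\end{proof}

Item (iii) covers the problem class and the cubic prox-function in the experiments of \cite{LP}, when the subproblems are solved exactly.

\subsection{General convex problems}
We transfer the divergent sequence to the form \eqref{eq:kkt} in two steps. We represent it by a convex function of the pair (point, residual), following Fitzpatrick \cite{Fit}. We then place it on the diagonal of a skew-symmetric saddle function, following Krauss \cite{Kra}.

\begin{theorem}\label{thm:alm}
Let $\kappa$ be a regular prox-function on $\bR$ that is not quadratic, for example $\frac1p|\cdot|^p$ with $1<p\ne2$. Let $\vartheta(x)=\varphi(x)=\sum_{i=1}^8\kappa(x_i)$. There are proper closed convex functions $f,g$ on $\bR^8$ and $A\in\bR^{8\times8}$ such that \eqref{eq:kkt} has a zero, but from some initial point both the primal iterates and the multipliers of the method grow linearly in norm.
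\end{theorem}
\begin{proof}
Let $\phi_0$ be the sum of four copies of $\kappa$ on $\bR^4$. By the proof of Corollary~\ref{cor:families}(ii), some sublevel set of $\phi_0^*$ is not an ellipsoid. Apply Proposition~\ref{prop:sequence} to $\phi_0$ with $\lambda=1$, taking for $\alpha$ a H\"older exponent of $\kappa'$ on bounded sets. Put $p^k=v^k/2$ and, for $k\ge1$, $r^k=\nabla\phi_0(p^{k-1}-p^k)$. Then $\|r^k\|\le C\|v^k-v^{k-1}\|^\alpha$ with $C$ independent of $R$. For large $R$, inequalities \eqref{eq:star} and \eqref{eq:pairs} give
\begin{equation}\label{eq:lift}
\ip{p^j-p^i}{z^j-z^i-r^i}\ge0,\qquad\ip{p^i}{z^i}\ge0,\qquad\ip{p^i}{z^i+r^i}\ge0
\end{equation}
for all $i,j\ge1$. On $\bR^4\times\bR^4$ define
\[
f_i(z,p)=\ip{p^i}z+\ip{z^i+r^i}{p-p^i},\qquad f=\max\Big\{0,\ \sup_{i\ge1}f_i\Big\}.
\]
The first expression in \eqref{eq:lift} equals $(f_j-f_i)(z^j,p^j)$, and the second equals $f_i(z^i,p^i)$. So $f_j$ is active at $(z^j,p^j)$, and $(p^j,z^j+r^j)\in\partial f(z^j,p^j)$. The third inequality gives $f(0)=0=\min f$.

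Let $g=f^*$, and let $A$ be the skew-symmetric matrix with $A^\top(z,p)=(p,-z)$. The origin is a zero of \eqref{eq:kkt}. At $x=y=(z^k,p^k)$, both factors in \eqref{eq:kkt} contain $(v^k,r^k)$. Finally,
\[
(z^k,p^k)=(z^{k-1},p^{k-1})-\big(\nabla\phi_0^*(v^k),\nabla\phi_0^*(r^k)\big).
\]
Hence the method, started from $x=y=(z^0,p^0)$, produces $x=y=(z^k,p^k)$ after $k$ steps. These points grow linearly by \eqref{eq:star}.
\end{proof}

\section{Conclusion}\label{sec:concl}
For regular prox-functions in dimension at least four, the anisotropic PPA drives the residual to zero on all solvable monotone inclusions exactly when the sublevel sets of $\phi^*$ are ellipsoids. For every other regular preconditioner, a global guarantee requires either further structure in the operator, such as coercivity or polyhedrality, or a change in the algorithm, such as the Euclidean projection step of \cite{SS}.

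Three cases are not settled here. The first is dimension three, which lies between Proposition~\ref{prop:plane} and Theorem~\ref{thm:main}: our construction uses three dimensions for the loop and a fourth for the drift. The second is that of prox-functions that are not even or lack the assumed smoothness. The third is the augmented Lagrangian method on nonpolyhedral problems when $\vartheta$ and $\varphi$ are each isotropic.

\begin{thebibliography}{99}
\bibitem{CV} P.~L. Combettes and B.~C. V\~u. Variable metric quasi-Fej\'er monotonicity. \emph{Nonlinear Anal.} 78 (2013).
\bibitem{CDR} R.~Connelly, E.~D. Demaine and G.~Rote. Straightening polygonal arcs and convexifying polygonal cycles. \emph{Discrete Comput. Geom.} 30 (2003).
\bibitem{Fit} S.~Fitzpatrick. Representing monotone operators by convex functions. \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988).
\bibitem{IMN} S.~Ivanov, D.~Mamaev and A.~Nordskova. Local Blaschke--Kakutani ellipsoid characterization and Banach's isometric subspaces problem. arXiv:2311.12231.
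\bibitem{Kak} S.~Kakutani. Some characterizations of Euclidean space. \emph{Japan. J. Math.} 16 (1939).
\bibitem{Kra} E.~Krauss. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. \emph{Nonlinear Anal.} 9 (1985).
\bibitem{LP} E.~Laude and P.~Patrinos. Anisotropic proximal point algorithm. arXiv:2312.09834.
\bibitem{Luq87} J.~Luque. A nonlinear proximal point algorithm. In: \emph{26th IEEE Conference on Decision and Control}, 1987.
\bibitem{MS} H.~Martini and K.~J. Swanepoel. Antinorms and Radon curves. \emph{Aequationes Math.} 72 (2006).
\bibitem{OS} S.~Ohta and K.-T. Sturm. Non-contraction of heat flow on Minkowski spaces. \emph{Arch. Ration. Mech. Anal.} 204 (2012).
\bibitem{OBLP} K.~Oikonomidis, A.~Bodard, E.~Laude and P.~Patrinos. Global convergence analysis of the power proximal point and augmented Lagrangian method. arXiv preprint, 2023.
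\bibitem{Paz} A.~Pazy. Asymptotic behavior of contractions in Hilbert space. \emph{Israel J. Math.} 9 (1971).
\bibitem{RQ} P.~Richt\'arik and X.~Qian. Broximal gradient descent in general norms: convergence without Fej\'er monotonicity. arXiv:2611.24645.
\bibitem{Rob} S.~M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.} 14 (1981).
\bibitem{Roc76} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.} 14 (1976).
\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{Sal} G.~T. Sallee. Stretching chords of space curves. \emph{Geom. Dedicata} 2 (1973).
\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A hybrid projection-proximal point algorithm. \emph{J. Convex Anal.} 6 (1999).
\bibitem{ZS} P.~Zaika and Z.~Shumaylov. Non-Euclidean gradient descent has many edges of stability. arXiv:2610.15223.
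\end{thebibliography}
\end{document}
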